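# The least degree of an even linear simple matrix language

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that an even linear simple matrix language which has both degree $n$ and degree $m$ also has degree $\gcd(n,m)$, and likewise for even equal matrix languages. This follows from a theorem on arbitrary rational ways of folding a word: a language that becomes regular under some fold has a least such fold. Semenov's theorem on $k$-linear languages is another special case. We also show that folds account for all families of permutations whose language class contains the regular languages. Finally, the least fold of a deterministic even linear simple matrix grammar is computable in polynomial time.

## 1 Introduction

An even linear language [1] becomes regular when each word is folded in the middle. Takada [14] used this fact to transfer Angluin's learning algorithm [3] to these languages. The same method works for his even equal matrix languages $\mathrm{ESRL}(n)$ [15], where a word is cut into $n$ equal pieces that are read in parallel. It also works for Fernau's even linear simple matrix languages $\mathrm{ESL}(n)$ [9], where a word is folded in zigzag into $2n$ layers. The learner is told the degree $n$.

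Fernau proved that $\mathrm{ESL}(n)\subseteq\mathrm{ESL}(m)$ holds exactly if $n$ divides $m$ [9, Theorem 6.9]. This compares whole classes. We ask the corresponding question about a single language: *which degrees can one language have?* For example, must a language of degrees 2 and 3 be even linear? To our knowledge, this has not been considered before. We obtain the following results.

- The degrees of a language are exactly the multiples of one number. More generally, we allow pieces of any rational lengths, read in either direction. Every language that is regular under such a *fold* has a least one, and the resulting classes are closed under intersection (Theorems 3.7 and 5.2).
- Fernau [9, Remark 5.2] asks for further families of permutations whose language classes extend the regular languages; see also [10]. We determine all these classes. On each residue class of word lengths, they are given by a fold (Theorem 4.1).
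- The least fold of a deterministic $\mathrm{ESL}(n)$ grammar can be computed in polynomial time. This yields the least degree and decides regularity (Theorem 6.2).

The closest earlier result is due to Semenov [13]: a language that is $k$-linear in the sense of [2] for two different ratios is regular. This concerns folds with two pieces, where the intersection collapses completely. In general, common structure survives and has to be identified. For instance, $\mathrm{ESL}(1)\cap\mathrm{ESRL}(2)$ contains non-regular languages, although the two folds pair up positions in entirely different ways.

Some of our tools have relatives in the theory of word relations. Lemma 3.1 is a quantitative form of a theorem of Cosmadakis, Kuper and Libkin [8] on independent variables. Recognizability of synchronous relations is decided by searching for patterns in [5, 6], and our couplings are a variant of the 3-cycles pattern of [6]. Bárány, Löding and Serre [4] decide whether a visibly pushdown language is regular relative to the well-matched words. In those settings, the division of the input into components is given. Here it is not marked in the word, and different divisions must be compared. Section 4 is related to the analysis of unary automatic structures [12].

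Section 2 introduces folds, and Section 3 proves that least folds exist. Section 4 treats families of permutations. Section 5 draws the consequences for the grammar classes, and Section 6 gives the algorithm. Open questions follow in Section 7.

## 2 Definitions and examples

Throughout, $\Sigma$ is a finite alphabet containing two distinct letters $a,b$. The reversal of $u$ is $u^R$. For words $u,v$ of equal length, $\langle u,v\rangle$ is the corresponding word of pairs, and similarly for triples.

### 2.1 Folds

A *fold* $F$ consists of

1. a finite set $\mathrm{Cut}(F)$ of rational *cuts* in $(0,1)$, which divide $(0,1)$ into open intervals called *tracks*;
2. a partition of the set of tracks into *bundles*;
3. for each track $I$, one of the two affine bijections $p_I:(0,1)\to I$.

We call the argument of $p_I$ *time*. Reversing time in all tracks of one bundle is not regarded as changing the fold.

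The *links* of $F$ are the maps $p_J\circ p_I^{-1}$ with $I,J$ in the same bundle. A link with a fixed point is an identity map. For irrational $x,y\in(0,1)$, write $x\sim_F y$ if a link maps $x$ to $y$. We often use the following fact.

**(R)** Two affine maps with rational coefficients that agree at an irrational point are equal.

In particular, $F$ is determined by $\mathrm{Cut}(F)$ and $\sim_F$.

A *denominator* of $F$ is a positive integer $D$ such that $Dc$ is an integer for each cut $c$. Write a word as $w=w^\circ z$ with $|w^\circ|=D\ell$ and *remainder* $z\in\Sigma^{<D}$. The cuts divide $w^\circ$ proportionally, so that track $I$ receives a factor of length $D|I|\ell$. Divide this factor into $\ell$ equal blocks, numbered in the direction of $p_I$. The $k$-th *column* of a bundle $B$ is the tuple of the $k$-th blocks of its tracks. The columns form the *bundle word* $w_B$, a word of length $\ell$ over a finite alphabet $\Gamma_B$.

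We let $\mathrm{Reg}(F)$ be the class of all $L\subseteq\Sigma^*$ for which there are morphisms $g_B$ from $\Gamma_B^*$ into finite monoids such that membership of $w$ in $L$ is determined by $z$ and the values $g_B(w_B)$. This class is a Boolean algebra containing the finite languages, so short words can always be ignored.

**Lemma 2.1** *The class $\mathrm{Reg}(F)$ does not depend on the denominator.*

**Proof:** It suffices to compare $D$ with a multiple $eD$. Fix $|w|$ modulo $eD$, and let $w$ be long. The borders of the tracks in the two readings differ by constants. If we spell out the bundle words over $\Sigma$, the readings are therefore related as follows.

$(*)$ All but boundedly many letters stay in their bundle word and are shifted by an amount that depends periodically on their position. Each other letter has, in both readings, a fixed place in the remainder or at a fixed distance from an end of a bundle word.

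Finite automata can read off the exceptional letters in either reading. Once these letters are fixed, each version of $w_B$ is the image of the other under a rational transduction. Inverse rational transductions preserve regularity. □

For a denominator $D$, we have $L\in\mathrm{Reg}(F)$ iff $\{w\in(\Sigma^D)^*\mid wz\in L\}\in\mathrm{Reg}(F)$ for all $z\in\Sigma^{<D}$. When comparing finitely many folds, we may thus assume that all lengths in $L$ are divisible by a common denominator of our choice.

**Example 2.2** The fold without cuts gives the class REG of regular languages. Let $R_n$ have $n$ equal tracks in one bundle, all directed to the right. Let $E_n$ have $2n$ equal tracks in one bundle, directed alternately to the right and to the left. Then
$$x\sim_{R_n}y\iff x-y\in\tfrac1n\mathbb Z,\qquad x\sim_{E_n}y\iff x-y\in\tfrac1n\mathbb Z\ \text{ or }\ x+y\in\tfrac1n\mathbb Z .$$
By the universal grammar theorems of [15] and [9, Proposition 3.6 and Theorem 3.7], a language is in $\mathrm{ESRL}(n)$ or $\mathrm{ESL}(n)$ iff its set of control words is regular. A control word lists the columns for $R_n$ or $E_n$, respectively, followed by the remainder. For $\mathrm{ESL}(n)$, the remainder is taken from between the last two tracks, which is a change of type $(*)$. Hence
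$$\mathrm{ESRL}(n)=\mathrm{Reg}(R_n),\qquad \mathrm{ESL}(n)=\mathrm{Reg}(E_n).$$
The reader may take these equations as definitions.

**Example 2.3** For rational $k>0$, a linear grammar is *$k$-linear* if $|v|=k|u|$ in each rule $A\to uBv$. By the usual normal form [11, Lemma 1] and $(*)$, these grammars generate the class of the fold with the single cut $1/(1+k)$ and one bundle of two oppositely directed tracks.

### 2.2 Comparing folds

Write $F\le G$ if $\mathrm{Cut}(F)\subseteq\mathrm{Cut}(G)$ and ${\sim_F}\subseteq{\sim_G}$.

**Lemma 2.4** *Let $F\le G$.*

1. *Each link of $F$ restricts to a link of $G$ on every $G$-track in its domain.*
2. $\mathrm{Reg}(F)\subseteq\mathrm{Reg}(G)$.

**Proof:** Claim 1. At an irrational point of the $G$-track, the link agrees with some link of $G$. Apply (R).

Claim 2. By Claim 1, all tracks of a bundle $B$ of $F$ meet the cuts of $G$ at the same times. These times divide $B$ into *segments*, each of which is part of a bundle of $G$. Let $D$ be a denominator of $F$, and let all these times be multiples of $1/e$. Then $eD$ is a denominator of $G$, and we may assume that all lengths are divisible by $eD$. Now $w_B$ is the concatenation of its segments. Each segment is a morphic image of a bundle word of $G$ or of its reversal. So $g_B(w_B)$ is determined by regular properties of the bundle words of $G$. □

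If $F\le G$ and ${\sim_F}={\sim_G}$, then the segments in this proof are exactly the bundles of $G$.

**Lemma 2.5** *Any two folds $F,G$ have a greatest lower bound $F\wedge G$. Its cuts are the common cuts of $F$ and $G$. If ${\sim_F}={\sim_G}$, then ${\sim_{F\wedge G}}={\sim_F}$.*

**Proof:** Let $K,K'$ range over the open intervals into which the common cuts divide $(0,1)$. Each $K$ is covered by the $F$-tracks and $G$-tracks it contains. Call an affine bijection $\varphi:K\to K'$ *common* if $\varphi(x)\sim_Fx$ and $\varphi(x)\sim_Gx$ for all irrational $x\in K$.

Common maps are closed under composition and inversion. By (R), a common map is a link on each $F$-track and each $G$-track in $K$. The reflection of $K$ has a fixed point, so it is not common. Hence there is at most one common map from $K$ to $K'$, and the common maps are the links of a fold $H\le F,G$.

Let $H'\le F,G$. By Lemma 2.4, a link of $H'$ and its inverse send common cuts to common cuts. The link therefore restricts to common maps, and $H'\le H$.

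Finally, let ${\sim_F}={\sim_G}$, and let $x\in K$ and $y\in K'$ be related. Let $\varphi$ be the rational affine map with $\varphi(x)=y$. It is a link on the $F$-track of $x$. If it is a link on a track of one fold, then by (R) it is a link on each overlapping track of the other. Since $K$ is connected, it is a link on all tracks in $K$. Thus $\varphi(K)$ is covered by tracks and contains no common cut, so $\varphi(K)\subseteq K'$. By symmetry, $\varphi(K)=K'$, and $\varphi$ is common. □

## 3 Least folds

A fold can be too large for a language in two ways: it may link tracks that do not interact, and it may have unnecessary cuts. We treat these in turn.

### 3.1 Ranks

Fix $L$, and let $X\subseteq\{1,\dots,N\}$. Fixing the letters outside $X$ turns the characteristic function of $L\cap\Sigma^N$ into a function of the letters in $X$. Let $V_X$ be the real span of all these functions, and let $\mathrm{rk}(X)=\dim V_X$. This is the rank of the membership matrix whose rows are indexed by the letters in $X$ and whose columns by those outside $X$.

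**Lemma 3.1** $\mathrm{rk}(X\cap Y)\le\mathrm{rk}(X)\,\mathrm{rk}(Y)$.

**Proof:** Choose a basis $f_1,\dots,f_r$ of $V_X$ among its generators. The space $V_{X\cap Y}$ is spanned by the functions obtained from the $f_i$ by fixing the letters in $X\setminus Y$. For a given $i$, all these functions arise from members of $V_Y$ by fixing the letters in $Y\setminus X$ in one and the same way. They thus lie in a linear image of $V_Y$. □

A set and its complement have equal rank, and $\mathrm{rk}(X)\le|\Sigma|^{|X|}$. So the sequences $(X_N)$ of bounded rank form a Boolean algebra, and changing boundedly many positions preserves bounded rank.

Call $U\subseteq(0,1)$ *loose* if the rank of $\{i\mid i/N\in U\}$ is bounded independently of $N$. Loose sets form a Boolean algebra. For a set $A$ of tracks of one bundle and an interval $T\subseteq(0,1)$, put $A(T)=\bigcup_{I\in A}p_I(T)$.

**Lemma 3.2** *If $L\in\mathrm{Reg}(F)$, then $B(T)$ is loose for each bundle $B$ of $F$ and each interval $T$.*

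**Proof:** Up to boundedly many exceptions, the positions concerned are those of a factor of $w_B$. This factor influences membership only through its $g_B$-value. □

### 3.2 Splitting bundles

A regular language $R\subseteq(\Gamma_1\times\Gamma_2)^*$ *splits* if there are morphisms $g_1,g_2$ into finite monoids such that membership of $\langle u,v\rangle$ is determined by $g_1(u)$ and $g_2(v)$.

We say that $R$ *separates* two families of words if it contains one and is disjoint from the other. A *coupling* of $R$ consists of words $\pi,\pi'$ over $\Gamma_1\times\Gamma_2$ and six words $x,y,x'\in\Gamma_1^+$ and $s,t,s'\in\Gamma_2^+$ of equal length, such that $R$ separates the families
$$\pi\,\langle x,s\rangle^i\,\langle y,t\rangle\,\langle x',s'\rangle^k\,\pi' \tag{1}$$
and
$$\pi\,\langle x,s\rangle^i\,\langle y,s\rangle\,\langle x',s\rangle^j\,\langle x',t\rangle\,\langle x',s'\rangle^k\,\pi', \tag{2}$$
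where $i,j,k\ge2$. Informally, $R$ detects whether $y$ and $t$ are read simultaneously.

**Lemma 3.3** *$R$ splits iff it has no coupling. If it does not split, and a morphism $h$ into a finite monoid $M$ recognizes $R$, then there is a coupling whose three iterated factors have idempotent $h$-values.*

**Proof:** Passing from (1) to (2) raises the exponent of $x'$ in the first component, and that of $s$ in the second, by $j+1$. For large $i,k$ and suitable $j$, this preserves the values of any given $g_1,g_2$. So a language that splits has no coupling.

Now assume that there is no coupling with idempotent iterated factors. Put $P=|M|!$ and $Q=P^2$. Every $P$-th power in $M$ is idempotent. A word $w=\langle u,v\rangle$ longer than $2|M|$ can be written as
$$w=\alpha f m f'\alpha',\qquad h(\alpha f)=h(\alpha),\qquad h(f'\alpha')=h(\alpha'),$$
with $f,m,f'$ nonempty and $|\alpha f|,|f'\alpha'|\le|M|$. We choose $\alpha,f,f',\alpha'$ as a function of the first and last $|M|$ letters of $w$.

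Let $e=f^{Q/|f|}$. Write $f'^{\,Q/|f'|}=cd$ with $|c|<Q$ and $|mc|=\kappa Q$ for an integer $\kappa$, and let $e'=dc$. Both $e$ and $e'$ are $P$-th powers of words of length $P$. Define
$$\pi=\alpha,\quad \langle x,s\rangle=e^\kappa,\quad\langle y,t\rangle=mc,\quad\langle x',s'\rangle=e'^{\,\kappa},\quad\pi'=d\alpha' .$$
The three iterated factors have idempotent values, which do not depend on $\kappa$. All words (1) have the value $h(w)$. All words (2) have the value
$$h(\pi e)\cdot h\langle y,s\rangle\cdot h\langle x',s\rangle\cdot h\langle x',t\rangle\cdot h(e'\pi').$$
By assumption, $R$ does not separate the families. So this product determines whether $w\in R$.

The data $\alpha,f,f',\alpha',c$ take finitely many values. They depend only on the ends of $u$ and $v$ and on $|u|$ modulo $Q$. Given these data, the first, third and fifth factors of the product are fixed. A finite automaton computes the second factor from $u$, and another computes the fourth from $v$. Hence $R$ splits. □

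The next lemma says that tracks which are independent during some interval of time, however short, are independent throughout.

**Lemma 3.4** *Let $L\in\mathrm{Reg}(F)$, and let $A$ be a nonempty proper subset of a bundle $B$. Let $F'$ arise by splitting $B$ into the bundles $A$ and $B\setminus A$. If $A(T)$ is loose for some nonempty open interval $T$, then $L\in\mathrm{Reg}(F')$.*

**Proof:** Fix a remainder $z$ and a tuple $\gamma$ of monoid values for the bundles other than $B$. Let $R$ be the set of all $w_B$, where $w\in L$ has remainder $z$ and values $\gamma$. The lengths at which $\gamma$ can be realized form an ultimately periodic set. So $R$ is a regular language over $\Gamma_B=\Gamma_A\times\Gamma_{B\setminus A}$. If all these finitely many languages split, then $L\in\mathrm{Reg}(F')$.

Otherwise, one of them has a coupling. Choose a closed interval $T_0\subset T$ of positive length. For large $n$, let $i,j$ range over the multiples of 3 in $nT_0$, and consider
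$$W_{ij}=\pi\,\langle x^i\,y\,x'^{\,n-i},\ s^j\,t\,s'^{\,n-j}\rangle\,\pi' .$$
The word $W_{ij}$ belongs to (1) if $i=j$, and to (2) if $i<j$. All these words have the same length, and some are in $R$. We can therefore fix words of that length with values $\gamma$ for the other bundles. Together with $z$, they complete each $W_{ij}$ to a word over $\Sigma$ that is in $L$ iff $W_{ij}\in R$.

Varying $i$ changes only positions in $A(T)$, and varying $j$ changes only positions outside $A(T)$. The membership matrix thus has a square submatrix of order $\Omega(n)$ with one value on the diagonal and the other value above it. Subtracting a constant matrix makes it triangular and nonsingular. So $A(T)$ is not loose. □

Call $F$ *reduced* for $L$ if $L\in\mathrm{Reg}(F)$ and this fails after splitting any bundle in two. Repeated splitting turns each fold for $L$ into a reduced one below it, with the same cuts.

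**Lemma 3.5** *If $F$ is reduced for $L$ and $L\in\mathrm{Reg}(G)$, then ${\sim_F}\subseteq{\sim_G}$.*

**Proof:** Let $x$ be irrational. Let $\Phi$ and $\Psi$ be the sets of links of $F$ and $G$ that are defined at $x$, viewed as affine maps. By (R), the sets $\varphi(J)$ for $\varphi\in\Phi\cup\Psi$ are pairwise disjoint if $J$ is a small open interval around $x$.

By Lemma 3.2, both $\bigcup_{\varphi\in\Phi}\varphi(J)$ and $\bigcup_{\varphi\in\Psi}\varphi(J)$ are loose. So is their intersection $\bigcup_{\varphi\in\Phi\cap\Psi}\varphi(J)$. This set has the form $A(T)$ for a subset $A$ of a bundle of $F$, and $A$ is nonempty because the identity lies in $\Phi\cap\Psi$. By Lemma 3.4, $A$ is the whole bundle. Hence $\Phi\subseteq\Psi$. □

### 3.3 Removing cuts

**Lemma 3.6** *If ${\sim_F}={\sim_G}$, then $\mathrm{Reg}(F)\cap\mathrm{Reg}(G)\subseteq\mathrm{Reg}(F\wedge G)$.*

**Proof:** Let $H=F\wedge G$ have denominator $D$. By Lemmas 2.4 and 2.5, each of $F$ and $G$ arises by dividing the bundles of $H$ into segments at certain times. Within a bundle, no time is used by both, since it would give a common cut inside a track of $H$.

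Let all these times be multiples of $1/e$. Take $L$ in the intersection, and assume that its lengths are divisible by $eD$. For $|w|=eDn$, the times of $F$ and $G$ together divide the bundle words $w_B$ of $H$ into pieces. The $j$-th piece has length $k_jn$, for a positive integer constant $k_j$.

There is a morphism $h$ into a finite monoid, defined on all the alphabets $\Gamma_B$, such that membership in $L$ is a function $\chi_F$ of the $h$-values of the $F$-segments, and also a function $\chi_G$ of the $h$-values of the $G$-segments. Choose $p\ge1$ with $h(\Gamma_B^k)=h(\Gamma_B^{k+p})$ for all $B$ and all $k\ge p$.

Fix $w$ with $n\ge p$. We consider other factorizations of its bundle words into the same numbers of pieces. Each border keeps its label $F$ or $G$. Call a factorization *admissible* if, for all $j$, the length of the $j$-th piece is at least $p$ and congruent to $k_jn$ modulo $p$. Grouping the pieces by the $F$-borders and applying $\chi_F$ gives a verdict. The $G$-borders and $\chi_G$ give a second one.

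For an admissible factorization, the two verdicts agree. Indeed, we can replace each piece by a word of length exactly $k_jn$ with the same $h$-value. The result describes a word over $\Sigma$, and both verdicts state whether that word is in $L$.

Moving a single border leaves one of the verdicts unchanged, because the border belongs to only one fold. If the factorization remains admissible, both verdicts are unchanged.

Start with the true factorization. In each bundle, move the borders in turn, beginning with the leftmost, to the left by multiples of $p$, until every piece but the last has length in $[p,2p)$. All intermediate factorizations are admissible, so the final verdict still states whether $w\in L$. It is determined by $n$ modulo $p$, a bounded prefix of each $w_B$, and the $h$-value of the rest of $w_B$. Thus $L\in\mathrm{Reg}(H)$. □

**Theorem 3.7** *Let $L$ belong to the class of some fold. Then there is a fold $F_L$ such that, for all folds $G$,*
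$$L\in\mathrm{Reg}(G)\iff F_L\le G .$$
*Consequently, $\mathrm{Reg}(F)\cap\mathrm{Reg}(G)=\mathrm{Reg}(F\wedge G)$ for all folds $F,G$.*

**Proof:** Among the folds for $L$, take one with the fewest cuts, and split it into a reduced fold $F_L$. Let $L\in\mathrm{Reg}(G)$, and split $G$ into a reduced fold $G'$. Lemma 3.5, applied in both directions, gives ${\sim_{F_L}}={\sim_{G'}}$. By Lemma 3.6, $L\in\mathrm{Reg}(F_L\wedge G')$. Since the number of cuts was minimal, $\mathrm{Cut}(F_L)\subseteq\mathrm{Cut}(G')$. So $F_L\le G'\le G$.

The converse is Lemma 2.4. The last assertion follows because $F_L\le F,G$ is equivalent to $F_L\le F\wedge G$. □

## 4 A characterization by permutations

Let $\psi=(\sigma_N)_N$ be any family of permutations $\sigma_N$ of $\{1,\dots,N\}$. No computability is assumed. Put
$$\psi(a_1\cdots a_N)=a_{\sigma_N(1)}\cdots a_{\sigma_N(N)},\qquad \mathcal L_\psi=\{L\subseteq\Sigma^*\mid\psi(L)\text{ is regular}\}.$$

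**Theorem 4.1** *For a class $\mathcal L$ of languages over $\Sigma$, the following are equivalent.*

1. *$\mathrm{REG}\subseteq\mathcal L$, and $\mathcal L=\mathcal L_\psi$ for some $\psi$.*
2. *There are $p\ge1$ and folds $F_0,\dots,F_{p-1}$ with one bundle each, such that $L\in\mathcal L$ iff $\{w\in L\mid |w|\equiv r \bmod p\}\in\mathrm{Reg}(F_r)$ for all $r$.*

**Proof:** Assume 2. On lengths congruent to $r$, let $\psi$ spell out the bundle word of $F_r$, followed by the remainder. Then $\mathcal L=\mathcal L_\psi$, and $\mathrm{REG}\subseteq\mathcal L$ by Lemma 2.4.

Assume 1. The languages $\psi(ba^*)$ and $\psi(a^*bba^*)$ are regular. By Büchi's theorem [7], regularity coincides with monadic second-order definability. So the predicates $\sigma_N(t)=1$ and $|\sigma_N(s)-\sigma_N(t)|=1$ are definable in $(\{1,\dots,N\},<)$, uniformly in $N$. They describe a path and its first vertex.

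The predicate $\sigma_N(s)<\sigma_N(t)$ is then definable too: some connected subset of the path contains the first vertex and $s$, but not $t$. Translating back to automata, we obtain $p\ge1$ with the following property. Call two numbers *alike* if they are equal, or are both at least $p$ and congruent modulo $p$. For $s<t$, the order of $\sigma_N(s)$ and $\sigma_N(t)$ depends only on the likeness classes of $s$, $t-s$ and $N-t$.

We have
$$\sigma_N(t)=1+\#\{s<t\mid\sigma_N(s)<\sigma_N(t)\}+\#\{s>t\mid\sigma_N(s)<\sigma_N(t)\}.$$
Let $t\ge2p$, and increase $t$ by $p$ while keeping $N-t$ fixed. The second count is unchanged. The first grows by an amount that depends only on the classes of $t$ and $N-t$. The symmetric statement holds for increasing $N-t$. Hence:

**(A)** $\sigma_N(t)$ is a rational affine function of $(t,N)$ as long as each of $t$ and $N-t$ is either fixed or ranges over the numbers $\ge2p$ of one residue class modulo $p$.

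Fix $r=N\bmod p$. For each residue $\rho$, (A) yields a rational affine map $q_\rho$ and a constant $c_\rho$ with
$$\sigma_N(t)=N\,q_\rho(t/N)+c_\rho\qquad(t\equiv\rho \bmod p,\quad 2p\le t\le N-2p).$$
Since $\sigma_N$ is injective, $q_\rho$ is not constant. Since $\sigma_N$ maps onto $\{1,\dots,N\}$, the union of the intervals $q_\rho([0,1])$ is $[0,1]$.

Suppose that $q_\rho(\tau)=q_{\rho'}(\tau')$ with $0<\tau<\tau'<1$. For large $N$, take $t\equiv\rho'$ next to $\tau'N$. Take two values $s\equiv\rho$, next to $(\tau-\varepsilon)N$ and $(\tau+\varepsilon)N$ for a small $\varepsilon>0$. They give the same likeness classes but opposite orders of $\sigma_N(s)$ and $\sigma_N(t)$, a contradiction.

So if the open images of $q_\rho$ and $q_{\rho'}$ meet, their inverses agree on an interval, and $q_\rho=q_{\rho'}$. The distinct maps $q_\rho$ therefore parametrize the tracks of a fold $F_r$ with one bundle.

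Let $D$ be a denominator of $F_r$ divisible by $p$, and fix $N$ modulo $D$. If $t$ is not within a bounded distance of $1$ or $N$, then replacing $t$ by $t+D$ moves $\sigma_N(t)$ to the same place in the next column. For each remaining $t$, one of $t$ and $N-t$ is a constant. The position $\sigma_N(t)$ is then affine in $N$ by (A). It is within a bounded distance of an end of a track, because all other positions are already taken. This distance is consequently constant for large $N$.

Thus $\psi(w)$ and the $F_r$-reading of $w$ are related by $(*)$. As in Lemma 2.1, a language of such lengths is regular in one reading iff it is regular in the other. □

## 5 Hierarchy relations

**Proposition 5.1** $\mathrm{Reg}(F)\subseteq\mathrm{Reg}(G)$ *iff* $F\le G$.

**Proof:** One direction is Lemma 2.4. Assume the inclusion, and let $D$ be a common denominator.

For $c\in\mathrm{Cut}(F)$, the language $\{a^{cN}b\,a^{(1-c)N-1}\mid N>0,\ D\text{ divides }N\}$ lies in $\mathrm{Reg}(F)$. Suppose that $c$ is inside a track of $G$. In a long word, the column containing $b$ is then far from both ends of its bundle word. Moving this column by a suitable constant preserves all monoid values but leaves the language. So $c\in\mathrm{Cut}(G)$.

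Next, consider the words with empty remainder in which each $F$-column consists only of $a$'s or only of $b$'s. They form a language in $\mathrm{Reg}(F)$. For a nonempty proper subset $A$ of a bundle, the positions in the tracks of $A$ have rank at least $2^\ell$. By Lemma 3.2, $F$ is reduced for this language. Lemma 3.5 gives ${\sim_F}\subseteq{\sim_G}$. □

**Theorem 5.2** *Let $n,m\ge1$ and $d=\gcd(n,m)$.*

1. $\mathrm{ESL}(n)\cap\mathrm{ESL}(m)=\mathrm{ESL}(d)$ *and* $\mathrm{ESRL}(n)\cap\mathrm{ESRL}(m)=\mathrm{ESRL}(d)$.
2. $\mathrm{ESL}(n)\cap\mathrm{ESRL}(m)\supseteq\mathrm{ESRL}(d)$, *with equality iff $m/d$ is odd.*
3. *For any folds, $\mathrm{Reg}(F)\cap\mathrm{Reg}(G)=\mathrm{REG}$ iff $F$ and $G$ have no common cut.*

**Proof:** We apply Theorem 3.7.

Claim 1. We have $\frac1n\mathbb Z\cap\frac1m\mathbb Z=\frac1d\mathbb Z$. For irrational $x$, the numbers $x-y$ and $x+y$ are not both rational. Hence the cuts and the relation of $E_d$ are the intersections of those of $E_n$ and $E_m$, and $E_n\wedge E_m=E_d$. Likewise $R_n\wedge R_m=R_d$.

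Claim 2. The relations of $E_n$ and $R_m$ intersect in that of $R_d$. The common cuts are the multiples of $1/\gcd(2n,m)$. If $m/d$ is odd, then $\gcd(2n,m)=d$, and the meet is $R_d$. Otherwise $\gcd(2n,m)=2d$, so the meet is strictly above $R_d$, and Proposition 5.1 applies.

Claim 3. The only fold without cuts is that of REG. Use Lemma 2.5 and Proposition 5.1. □

Claim 3 and Example 2.3 give Semenov's theorem. The language $\{ubv\mid |u|=|v|+1\}$ illustrates Claim 2: it lies in $\mathrm{ESL}(1)\cap\mathrm{ESRL}(2)$ and is not regular.

**Corollary 5.3** *For every language $L$, the set $\{n\mid L\in\mathrm{ESL}(n)\}$ is empty or consists of the multiples of its least element. The same holds for $\mathrm{ESRL}$.* □

## 6 An application to learning theory

The learner of [9] returns a deterministic finite automaton (DFA) for a control language. We show how to obtain $F_L$ from it. Couplings tell us which links are needed. A second pattern does the same for cuts.

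A regular language $R\subseteq(\Delta\times\Delta\times\Gamma)^*$ *merges* if there are morphisms $g,g'$ into finite monoids such that membership of $\langle u,v,\gamma\rangle$ is determined by $g(uv^R)$ and $g'(\gamma)$.

A *seam* of $R$ consists of a word $\pi$ and six words $x,y,s,t\in\Delta^+$ and $r,r'\in\Gamma^+$ of equal length, such that $R$ separates the families
$$\pi\,\langle x,s,r\rangle^i\,\langle y,t,r'\rangle \tag{3}$$
and
$$\pi\,\langle x,s,r\rangle^i\,\langle y,s,r\rangle\,\langle t^R,s,r\rangle\,\langle s^R,s,r\rangle^j\,\langle s^R,s,r'\rangle, \tag{4}$$
where $i,j\ge2$.

**Lemma 6.1** *$R$ merges iff it has no seam. If it does not merge, and a morphism $h$ into a finite monoid $M$ recognizes $R$, then there is a seam whose two iterated factors have idempotent $h$-values.*

**Proof:** In (3), the word $uv^R$ consists of $x^iy\,t^R(s^R)^i$ between a fixed prefix and a fixed suffix. Passing to (4) raises the exponent of $s^R$ by $2(j+2)$, and that of $r$ in $\gamma$ by $j+2$. For large $i$ and suitable $j$, this preserves the values of any given $g,g'$. So a language that merges has no seam.

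Assume that there is no seam with idempotent iterated factors. With $P,Q$ as in Lemma 3.3, write a long word $w=\langle u,v,\gamma\rangle$ as $\alpha fm$. Here $f$ is nonempty, $h(\alpha f)=h(\alpha)$, and $\alpha,f$ are chosen from the first $|M|$ letters. Write $f^{Q/|f|}=cd$ with $|d|<Q$ and $|dm|=\kappa Q$. Put
$$\pi=\alpha c,\qquad\langle x,s,r\rangle=(dc)^\kappa,\qquad\langle y,t,r'\rangle=dm .$$
Both iterated factors have idempotent values independent of $\kappa$. All words (3) have the value $h(w)$. All words (4) have the value
$$h(\pi dc)\cdot h\langle yt^R,ss,rr\rangle\cdot h\langle s^R,s,r\rangle\cdot h\langle s^R,s,r'\rangle,$$
which therefore determines whether $w\in R$.

Finite automata can read off $\alpha,f,d$ from $uv^R$ and $\gamma$. Given these data, the first and third factors are fixed. The word $yt^R$ arises from $uv^R$ by replacing a fixed prefix and a fixed suffix, so a finite automaton computes the second factor from $uv^R$. Another computes the fourth from $\gamma$. Hence $R$ merges. □

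**Theorem 6.2** *Given a DFA with $S$ states for the control language of $L\in\mathrm{ESL}(n)$, one can compute $F_L$ in time polynomial in $S$ and $|\Sigma|^n$. For $\mathrm{ESRL}(n)$, one can compute $F_L$ in time polynomial in $S$ when $n$ and $\Sigma$ are fixed.*

The first bound is polynomial in the size of the complete transition table, even if $n$ is part of the input.

**Proof:** For $z\in\Sigma^{<2n}$, let $C_z$ be the set of $E_n$-bundle words of the members of $L$ with remainder $z$. We first construct nondeterministic automata for $C_z$ and for its complement. For $\mathrm{ESL}(n)$, it suffices to add a buffer of $|z|$ letters for the last track. For $\mathrm{ESRL}(n)$, we simulate the DFA from both ends of its input, as in [9, Theorem 6.5], with buffers whose size depends only on $n$.

*Searching for patterns.* Say that an automaton accepts one of the families (1)–(4) *with loops* if it has an accepting run on the member with all exponents 3, in which the middle copy of each iterated factor starts and ends in the same state. It then accepts the whole family.

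Conversely, let $h$ map words to their transition relations in the two automata. If the iterated factors have idempotent values, an automaton that accepts a family accepts it with loops. To see this, take large exponents, find a repeated state among the copies of each factor $e$, and use $h(e^k)=h(e)$ for $k\ge1$.

By Lemmas 3.3 and 6.1, a coupling or seam thus exists iff there are words for which one automaton accepts the first family with loops and the other accepts the second with loops.

Try all choices of the constantly many states at the borders of factors. The existence of $\pi$ and $\pi'$ is a reachability question in the product automaton. There remain constantly many conditions. Each asks for a path between given states, labelled by a tuple of some of the six words or their reversals. Generate the six words letter by letter from both ends at once, keeping two states for each condition, until the ends meet. This is reachability in a graph of polynomial size. So splitting and merging can be tested in polynomial time.

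*Finding the links.* For each of the at most $4^n$ nonempty proper subsets $A$ of the tracks of $E_n$, test whether all $C_z$ split between $A$ and its complement. By Lemmas 3.2 and 3.4, this happens iff $A((0,1))$ is loose. Together with the empty and the full set, these sets $A$ form a Boolean algebra. Let $F$ arise from $E_n$ by taking its atoms as bundles. By the same two lemmas, $F$ is reduced for $L$. Hence $F_L\le F$ and, by Lemma 3.5, ${\sim_{F_L}}={\sim_F}$.

*Finding the cuts.* Adjacent tracks of $E_n$ reach their common endpoint at the same time, either 0 or 1. Call two different bundles $A_1,A_2$ of $F$ *neighbours* at time $\tau\in\{0,1\}$ if their tracks have the same set $Z$ of endpoints at time $\tau$. Let $F'$ be the fold in which the cuts in $Z$ are deleted, the joined tracks form one bundle, and all other tracks of $E_n$, if any, form a second bundle.

If $\tau=1$, the joined bundle word is a block coding of $uv^R$, where $u,v$ are the bundle words of $A_1,A_2$. So $L\in\mathrm{Reg}(F')$ iff all $C_z$ merge; here $\Gamma$ has one letter if there are no other tracks. If $\tau=0$, we test the reversals of the $C_z$ instead.

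If $L\in\mathrm{Reg}(F')$, then $F_L\le F'$, so no point of $Z$ is a cut of $F_L$. Conversely, the bundles of $F$ are segments of the bundles of $F_L$. A cut of $F$ that is missing from $F_L$ lies on the border $Z$ between two consecutive segments. These segments are neighbours, and their fold $F'$ satisfies $F_L\le F'$, so $L\in\mathrm{Reg}(F')$. The tests therefore determine $\mathrm{Cut}(F_L)$, and with it $F_L$. □

**Corollary 6.3** *Within the same time bounds, one can compute the least degree of $L$ and decide whether $L$ is regular, even linear, or an even equal matrix language. In particular, the learner of [9, Theorem 5.1], started with any valid degree, can report the least degree of its target in polynomial additional time and without further queries.*

**Proof:** Compare $F_L$ with $E_d$ and $R_d$ for the divisors $d$ of $2n$. This suffices: if $F_L\le R_m$, then $F_L\le E_n\wedge R_m\le R_{\gcd(2n,m)}$, and the least $\mathrm{ESL}$ degree divides $n$. □

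**Remark 6.4** A deterministic grammar of the least degree can be too large to write down in polynomial time. Consider the words of length $4\ell\ge4k$ whose letter at position $2\ell-k+1$ is $b$. In degree 2, this letter is in the $k$-th column, and $O(k)$ states suffice. In degree 1, it is in the $k$-th column from the end, and a DFA needs $2^{\Omega(k)}$ states.

## 7 Conclusions and prospects

A language that becomes regular under folding determines its own least fold. For even linear simple matrix languages, this fold gives the least degree and can be computed efficiently. Three questions remain open.

- Our algorithm uses tracks of equal length. Can $F_L$ be computed in polynomial time from an automaton for an arbitrary fixed fold?
- Remark 6.4 shows that lowering the degree can cost exponentially many states. What is the cost in degree $\gcd(n,m)$ when small deterministic grammars of both degrees $n$ and $m$ are given, and neither degree divides the other?
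- Lemma 3.1 holds for functions with values in any field, but Lemmas 3.3 and 3.6 use finite monoids. Does Theorem 3.7 extend to weighted control automata?

## References

[1] V. Amar and G. Putzolu. On a family of linear grammars. *Information and Control*, 7:283–291, 1964.

[2] V. Amar and G. Putzolu. Generalizations of regular events. *Information and Control*, 8:56–63, 1965.

[3] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[4] V. Bárány, C. Löding, and O. Serre. Regularity problems for visibly pushdown languages. In *STACS 2006*, volume 3884 of *LNCS*, pages 420–431, 2006.

[5] P. Barceló, C.-D. Hong, X.-B. Le, A. W. Lin, and R. Niskanen. Monadic decomposability of regular relations. In *ICALP 2019*, volume 132 of *LIPIcs*, 2019.

[6] P. Bergsträßer and M. Ganardi. Revisiting membership problems in subclasses of rational relations. In *LICS 2023*. arXiv:2304.11034.

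[7] J. R. Büchi. Weak second-order arithmetic and finite automata. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 6:66–92, 1960.

[8] S. Cosmadakis, G. Kuper, and L. Libkin. On the orthographic dimension of definable sets. *Information Processing Letters*, 79:141–145, 2001.

[9] H. Fernau. Efficient learning of some linear simple matrix languages. Technical Report WSI-2000-09, Universität Tübingen, 2000. (Numbered statements refer to this report. See also *Theoretical Computer Science*, 289:425–456, 2002.)

[10] H. Fernau and J. M. Sempere. Permutations and control sets for learning non-regular language families. In *ICGI 2000*, volume 1891 of *LNCS*, pages 75–88, 2000.

[11] G. Horváth and B. Nagy. Pumping lemmas for linear and nonlinear context-free languages. arXiv:1012.0023, 2010.

[12] B. Khoussainov and S. Rubin. Graphs with automatic presentations over a unary alphabet. *Journal of Automata, Languages and Combinatorics*, 6:467–480, 2001.

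[13] A. L. Semenov. Regularity of languages $k$-linear for various $k$. *Doklady Akademii Nauk SSSR*, 215(2):278–281, 1974. Translation in *Soviet Math. Dokl.*, 15(2):492–496.

[14] Y. Takada. Grammatical inference of even linear languages based on control sets. *Information Processing Letters*, 28:193–199, 1988.

[15] Y. Takada. Learning even equal matrix languages based on control sets. In *Parallel Image Analysis, ICPIA'92*, *LNCS*, pages 274–289, 1992.
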